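# A partially parallel splitting method with a changing leading block

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting method of He, Tao and Yuan for $m$-block convex programs updates one leading block first, and then updates the other blocks in parallel with a proximal parameter $\mu$. We ask whether the leader may change between iterations. Periodic changes can cause divergence for every $m\ge2$, every $\mu>0$ and every multiplier step $\gamma\in(0,2)$, except possibly when $m=\mu=2$. For a uniformly random leader and $\mu\ge m-1$, the answer is governed by
$$N=\frac{m\mu^2}{(m+\mu)(2m+\mu)} .$$
If $1/\gamma\ge N+2$, the method converges almost surely on every convex program that has a saddle point and blocks of full column rank, with bounded second moments and an $O(1/k)$ ergodic rate. If $1/\gamma\le N-\frac12$, the second moments can tend to infinity. The unit step is admissible for $m\le4$ on explicit intervals of $\mu$. In particular, under the same assumptions on the problem, the two-block alternating direction method converges almost surely when a fair coin decides the order of the blocks at each iteration.

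**Keywords:** convex programming, separable structure, alternating direction method, random order, almost sure convergence

## 1 Introduction

This paper concerns the convex program
$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$
where $m\ge2$, the functions $\theta_i$ are closed, proper and convex, and the sets $\mathcal X_i\subseteq\mathbb R^{n_i}$ are closed and convex. We assume throughout that the Lagrangian has a saddle point and that each $A_i\in\mathbb R^{l\times n_i}$ has full column rank.

For $m=2$, a standard tool is the alternating direction method (ADM) [5]. Its direct extension to $m\ge3$ can diverge [2]. He, Tao and Yuan [7] found a convergent extension that needs no correction step. The block $x_1$, which we call the *leader*, minimizes the augmented Lagrangian. The other blocks, the *followers*, then solve proximal subproblems in parallel. Convergence holds when their proximal parameter satisfies $\mu>m-1$, a bound later reduced for three blocks in [8]. The case $m=2$, $\mu=1$ is ADM.

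Nothing in (1.1) distinguishes the first block, and each of the $m$ possible leaders gives a convergent method. It is therefore natural to ask whether the blocks can take turns as leader.

The closest earlier results concern the order of the blocks in ADM. Wang, Yin and Zeng [12, Section 4.2] report that alternating between two orders can destroy convergence, including on a nonsmooth convex problem. With a random order, ADM converges in expectation on nonsingular linear systems [11] and on equality-constrained convex quadratic programs [3]. A spectral criterion for almost sure convergence in the quadratic case is given in [10]. The extension to general convex problems and the global rate are posed as open questions in [3, Section 4].

A second line of work updates randomly selected blocks and freezes the others [6, 9]. It covers general convex objectives. When one block is selected, the multiplier step in [6] is $1/m$. Freezing the followers corresponds formally to $\mu=\infty$, so these results do not include the method of [7] or randomly ordered ADM.

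We scale the final multiplier update by a factor $\gamma$, so that $\gamma=1$ is the step used in [7], and prove the following.

* With a uniformly random leader and $\mu\ge m-1$, the condition $1/\gamma\ge N+2$ gives almost sure convergence and bounded second moments (Theorem 4.5). The condition $1/\gamma>N-\frac12$ is necessary for the moments to be bounded on all problems (Theorem 5.2). The critical value of $1/\gamma$ is thus located within $5/2$, uniformly in $m$ and $\mu$. For $\mu\sim m\to\infty$, the critical step is asymptotic to $6/m$.
* The same convergence result holds with $\gamma=1$ for $m=2,3,4$ and $\mu$ in $[1,2]$, $[2,\frac72]$, $[3,\frac{13}4]$, respectively. This answers the questions of [3] for ADM with two separable blocks.
* For $m-1\le\mu\le2m$ and $C/m\le\gamma\le1$, with $C$ an absolute constant, the randomized method can diverge almost surely (Theorem 5.3).
* If $(m,\mu)\ne(2,2)$, no step $\gamma\in(0,2)$ makes all periodic choices of the leader safe (Theorem 5.1).

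Section 2 fixes the notation and Section 3 states the method. Convergence is proved in Section 4. Section 5 contains the divergent examples, and Section 6 lists what remains open.

## 2 Preliminaries

Fix a saddle point $(x^*,\lambda^*)$. This means that $x^*$ is feasible and that
$$f_i(x_i):=\theta_i(x_i)-\theta_i(x_i^*)-\langle\lambda^*,A_i(x_i-x_i^*)\rangle\ge0\qquad\forall\,x_i\in\mathcal X_i,\quad i=1,\dots,m .$$
To a point $(x,\lambda)$ we attach the quantities
$$u_i=A_i(x_i-x_i^*),\qquad y=\lambda-\lambda^*,\qquad r=\sum_iu_i=\sum_iA_ix_i-b,\qquad F=\sum_if_i(x_i),$$
and
$$L=F-\langle y,r\rangle+\tfrac12\|r\|^2,\qquad R=\langle y-r,r\rangle-F=-L-\tfrac12\|r\|^2 .$$
We write $\|u\|^2=\sum_i\|u_i\|^2$ and
$$\omega=\frac\mu m,\qquad N=\frac{\mu\omega}{(1+\omega)(2+\omega)}=\frac{m\mu^2}{(m+\mu)(2m+\mu)} .$$

The method in [7] allows a positive definite penalty matrix $H$. Replacing $A_i,b,\lambda$ by $H^{1/2}A_i$, $H^{1/2}b$, $H^{-1/2}\lambda$ reduces it to $H=I$, which we assume from now on.

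## 3 The method with a changing leader

**Algorithm 1.** Given $(x^k,\lambda^k)$ and a leader $j=j_k\in\{1,\dots,m\}$:

**Step 1.** Let $x_j^{k+1}$ minimize, over $\mathcal X_j$,
$$\theta_j(x_j)-\langle\lambda^k,A_jx_j\rangle+\tfrac12\Big\|A_jx_j+\sum_{i\ne j}A_ix_i^k-b\Big\|^2 .$$

**Step 2.** Set $\lambda^{k+\frac12}=\lambda^k-\big(A_jx_j^{k+1}+\sum_{i\ne j}A_ix_i^k-b\big)$.

**Step 3.** For each $i\ne j$, let $x_i^{k+1}$ minimize, over $\mathcal X_i$,
$$\theta_i(x_i)-\langle\lambda^{k+\frac12},A_ix_i\rangle+\tfrac\mu2\|A_i(x_i-x_i^k)\|^2 .$$

**Step 4.** Set $\lambda^{k+1}=\lambda^k-\gamma\big(\sum_iA_ix_i^{k+1}-b\big)$.

Each subproblem has a unique solution by the rank assumption. The starting point is arbitrary and deterministic. We say that the leader is *random* if the $j_k$ are independent and uniformly distributed. In that case $\mathbb E_k$ denotes expectation conditional on $j_0,\dots,j_{k-1}$. Each iterate takes finitely many values, so no question of integrability arises.

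**Assumption.** The parameters satisfy one of the following conditions.

* **(A)** $\mu\ge m-1$ and $0<\gamma\le1/(N+2)$.
* **(B)** $\gamma=1$, and either $m=2$ and $1\le\mu\le2$, or $m=3$ and $2\le\mu\le\frac72$, or $m=4$ and $3\le\mu\le\frac{13}4$.

**Remark 3.1.** With $j_k\equiv1$ and $\gamma=1$, Algorithm 1 is the method of [7]. With $m=2$, $\mu=\gamma=1$ and a random leader, it is the two-block case of the randomly permuted ADM of [11].

## 4 Convergence

The contraction norm of [7] omits the leader, so it changes when the leader does. We restore a common norm in expectation by giving the leader's optimality condition $1+\mu$ times the weight of a follower's. Averaging over the selected block is a device from randomized primal-dual analysis [6]. We also use convexity in both directions between consecutive iterates, as is done for a different method in [1].

Fix $k\ge1$ and write $j=j_k$. The quantities of Section 2 refer to $(x^k,\lambda^k)$, and a superscript $+$ refers to $(x^{k+1},\lambda^{k+1})$. Put
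$$d=u_j^+-u_j,\qquad e_i=u_i^+-u_i\ \ (i\ne j),\qquad e_j=0,$$
$$D=\sum_ie_i,\qquad S=\sum_i\|e_i\|^2,\qquad w_i=\mu e_i-D .$$
Then $r^+=r+d+D$, $y^+=y-\gamma r^+$ and
$$\|D\|^2\le(m-1)S.\tag{4.1}$$
Finally, let
$$p=\lambda^{k+\frac12}-\lambda^*=y-r-d=y^+-(1-\gamma)r^++D,\qquad g_i=p-\mu e_i .\tag{4.2}$$
The optimality conditions of Steps 1 and 3 say that, for every $i$,
$$f_i(x_i)\ge f_i(x_i^{k+1})+\langle g_i,A_i(x_i-x_i^{k+1})\rangle\qquad\forall\,x_i\in\mathcal X_i.\tag{4.3}$$
We denote by $g_i^-$ and $w_i^-$ the vectors $g_i$ and $w_i$ of the preceding iteration. They do not depend on $j_k$.

**Lemma 4.1.** *Let the leader be random, and let $\kappa\ge0$, $\eta\ge0$ and $\xi\ge\max\{0,\mu-\kappa\}$. Define*
$$U=\frac{1+\omega}{2\gamma}\|y\|^2+\frac\mu2\|u\|^2+\kappa L+\omega R,\qquad \alpha_0=1+\omega-\gamma\Big(\kappa+\frac{1-\omega}2\Big).$$
*Then*
$$\mathbb E_k\big[U^++(1+\omega)F^+\big]\le U+\mathbb E_k\big[Q+\xi M_1+\eta M_2\big],\tag{4.4}$$
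*where*
$$Q=-\alpha_0\|r^+\|^2+\langle D,r^+\rangle+\tfrac{\mu-\kappa}2\|d\|^2+\tfrac\kappa2\|D\|^2-\mu(\kappa+\tfrac12)S,$$
$$M_1=\langle w_j^--\gamma r-d,\,d\rangle,\qquad M_2=\sum_{i\ne j}\langle w_i^--\gamma r-d-\mu e_i,\,e_i\rangle .$$

**Proof.** Abbreviate $f_i=f_i(x_i^k)$ and $f_i^+=f_i(x_i^{k+1})$. By (4.3) at the present and preceding iterations, the numbers
$$I_i=\langle g_i,u_i^+\rangle-f_i^+,\qquad J_i=\langle g_i,u_i^+-u_i\rangle+f_i-f_i^+,\qquad K_i=f_i^+-f_i-\langle g_i^-,u_i^+-u_i\rangle$$
are nonnegative. By (4.2), $p-g_i^-=w_i^--\gamma r-d$. Hence $M_1=J_j+K_j$ and $M_2=\sum_{i\ne j}(J_i+K_i)$. It follows that
$$0\le\sum_iI_i+\mu(I_j-J_j)+\kappa\sum_iJ_i+\xi M_1+\eta M_2,\tag{4.5}$$
because the total weight of $J_j$ is $\kappa+\xi-\mu\ge0$ and all other weights are nonnegative.

We evaluate the first three terms. By (4.2),
$$\sum_iI_i=R^++\gamma\|r^+\|^2+\langle D,r^+\rangle-\mu\sum_i\langle e_i,u_i^+\rangle .$$
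Next, $I_j-J_j=\langle y-r,u_j\rangle-f_j-\langle d,u_j\rangle$. Since $j$ is uniform,
$$\mu\,\mathbb E_k[I_j-J_j]=\omega R-\mu\,\mathbb E_k\langle d,u_j\rangle .$$
Lastly,
$$\begin{aligned}\sum_iJ_i&=\langle y-r-d,\,r^+-r\rangle-\mu S+F-F^+\\&=L-L^++\gamma\|r^+\|^2+\tfrac12\|D\|^2-\tfrac12\|d\|^2-\mu S .\end{aligned}$$
Insert these expressions into the conditional expectation of (4.5), and use
$$2\langle d,u_j\rangle+2\sum_i\langle e_i,u_i^+\rangle=\|u^+\|^2-\|u\|^2-\|d\|^2+S,$$
$$R^++\omega R=\omega(R-R^+)+(1+\omega)\Big[\frac{\|y\|^2-\|y^+\|^2}{2\gamma}-\Big(1+\frac\gamma2\Big)\|r^+\|^2-F^+\Big].$$
Collecting terms gives (4.4). $\square$

**Lemma 4.2.** *If $\kappa>\omega$ and $\alpha_0>0$, then $U\ge\sigma(\|y\|^2+\|u\|^2)$ for some constant $\sigma>0$.*

**Proof.** Completing squares gives
$$U=\frac12\Big(\frac{1+\omega}\gamma-\kappa+\omega\Big)\|y\|^2+(\kappa-\omega)\Big(F+\frac12\|y-r\|^2\Big)+\frac\mu2\sum_i\Big\|u_i-\frac rm\Big\|^2 .$$
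The first coefficient is positive because $\alpha_0>0$. Since $F\ge0$, the right-hand side controls $y$, then $r$, and then every $u_i$. $\square$

It remains to absorb the last term of (4.4). In each of the cases (A) and (B), we shall choose weights with $\kappa>\omega$ and $\alpha_0>0$, together with a nonnegative quadratic form $Z$ in $(r,w_1^-,\dots,w_m^-)$, such that $V=U+Z$ satisfies
$$\mathbb E_k\Big[V^++(1+\omega)F^++\sigma\big(\|r^+\|^2+S\big)\Big]\le V\tag{4.6}$$
for some constant $\sigma>0$.

**Lemma 4.3.** *Under condition (A), such a choice exists.*

**Proof.** Take
$$\eta=0,\qquad\kappa=(1+\omega)N+\tfrac12,\qquad\xi=\mu-\kappa=\frac{2(1+\omega)N}\omega-\frac12 .$$
Since $m\ge2$ and $\omega\ge1-\frac1m\ge\frac12$, we have
$$\kappa\ge\frac{2\omega^2}{2+\omega}+\frac12>\omega,\qquad \xi\ge\frac{4\omega}{2+\omega}-\frac12>0 .$$
Let $Z=\frac\xi{2m}\sum_i\|w_i^--\gamma r\|^2$. The inequality $\frac12\|d\|^2+M_1\le\frac12\|w_j^--\gamma r\|^2$ gives
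$$\mathbb E_k\big[\tfrac\xi2\|d\|^2+\xi M_1\big]\le Z .$$
Moreover,
$$Z^+=\tfrac\xi2\big(\mu\omega S-2\omega\langle D,D+\gamma r^+\rangle+\|D+\gamma r^+\|^2\big).$$
Therefore (4.4) implies
$$\mathbb E_k[V^++(1+\omega)F^+]\le V+\mathbb E_k\Big[-\alpha\|r^+\|^2+\varrho\langle D,r^+\rangle+\Big(\frac\mu2-\xi\omega\Big)\|D\|^2-sS\Big],$$
where
$$\alpha=\alpha_0-\tfrac12\gamma^2\xi,\qquad\varrho=1+\gamma\xi(1-\omega),\qquad s=\mu\Big(1+\frac\omega4\Big).$$
Put $\beta=\frac s{m-1}-\frac\mu2+\xi\omega$. By (4.1), inequality (4.6) follows once we show that $\alpha>0$ and $4\alpha\beta>\varrho^2$. Note that $\alpha>0$ also gives $\alpha_0>0$.

Let $\tau=\gamma N$ and $\tau_0=N/(N+2)$. Condition (A) gives $\tau\le\tau_0$ and $2\gamma\le1-\tau$. Substitution yields
$$\alpha=(1+\omega)(1-\tau)-\gamma\Big(1-\frac\omega2+\frac{\gamma\xi}2\Big),\qquad\beta=\frac s{m-1}-\frac\omega2+N\,\frac{(1+\omega)(3\omega-2)}{2\omega}.$$
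We shall use the identity $3(1-\tau_0)(N+\frac13)=1+5\tau_0$.

*Case $\omega\ge1$.* Here $\xi\le4N$, so
$$\alpha\ge(1-\tau)\big(\omega-\tfrac14\big)\ge\tfrac34\omega(1-\tau_0).$$
Also $s/(m-1)\ge\omega$ and $(1+\omega)(3\omega-2)\ge2\omega^2$, so $\beta\ge\omega(N+\frac13)$. Since $0\le\gamma\xi(\omega-1)\le2\omega\tau_0$, we obtain
$$\varrho^2\le\max\{1,4\omega^2\tau_0^2\}<\omega^2(1+5\tau_0)\le4\alpha\beta .$$

*Case $\omega<1$.* Here $1-\omega\le1/m$. Also $N/\omega\le m/6$, because $(1+\omega)(2+\omega)\ge6\omega$. Consequently,
$$\frac{N(1-\omega)}\omega\le\frac16,\qquad\xi\le4N,\qquad\tau_0\le\frac m{m+12}.$$
Using $\frac{12}{m+12}\ge\frac5{4m}$, we get
$$\alpha\ge(1-\tau)\big(\tfrac12+\tfrac54\omega-\tau\big)\ge\tfrac34(1-\tau_0).$$
Using $\mu\ge m-1$, we get
$$\beta\ge1-\frac\omega4+N-\frac{N(1-\omega)(3\omega+2)}{2\omega}\ge N+\frac13 .$$
Finally, $1\le\varrho\le1+4\tau_0/m$ and $\tau_0/m\le\frac1{14}$. Hence
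$$\varrho^2\le1+\tfrac{32}7\tau_0<1+5\tau_0\le4\alpha\beta .\qquad\square$$

**Lemma 4.4.** *Under condition (B), such a choice exists.*

**Proof.** For $c>0$ and $0<\delta<\frac12$, take
$$\kappa=\frac{1+3\omega}2-\delta,\qquad\xi=\mu-\kappa+c,\qquad\eta=\xi+1 .$$
Then $\kappa>\omega$ and $\alpha_0=\delta$. The values of $c$ chosen below give $\xi>0$. Since $\gamma=1$ and $r+d=r^+-D$,
$$M_1=\langle w_j^-,d\rangle-\tfrac12\|d\|^2-\tfrac12\|r^+-D\|^2+\tfrac12\|r\|^2,$$
$$M_2=\sum_{i\ne j}\langle w_i^-,e_i\rangle-\langle r^+-D,D\rangle-\mu S .$$
The terms in $\langle D,r^+\rangle$ cancel, leaving
$$\begin{aligned}Q+\xi M_1+\eta M_2={}&\tfrac\xi2\big(\|r\|^2-\|r^+\|^2\big)-\delta\|r^+\|^2+\big(\tfrac{\mu+c}2+1\big)\|D\|^2-\mu\big(\mu+c+\tfrac32\big)S\\&+\xi\langle w_j^-,d\rangle-\tfrac c2\|d\|^2+\eta\sum_{i\ne j}\langle w_i^-,e_i\rangle .\end{aligned}$$
Let $\nu>0$. By Young's inequality, the conditional expectation of the second line is at most $\nu\,\mathbb E_kS+\zeta\sum_i\|w_i^-\|^2$, provided that
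$$\zeta\ge\zeta_0:=\frac{\xi^2}{2mc}+\frac{(m-1)(\xi+1)^2}{4m\nu}.$$
Set $Z=\frac\xi2\|r\|^2+\zeta\sum_i\|w_i^-\|^2$. Since $\sum_i\|w_i\|^2=\mu^2S-(2\mu-m)\|D\|^2$, inequality (4.4) gives
$$\mathbb E_k[V^++(1+\omega)F^+]\le V+\mathbb E_k\big[-\delta\|r^+\|^2-sS+t\|D\|^2\big],$$
where
$$s=\mu\big(\mu+c+\tfrac32\big)-\nu-\mu^2\zeta,\qquad t=\tfrac{\mu+c}2+1-(2\mu-m)\zeta .$$
By (4.1), it suffices to have $s>0$, $s-(m-1)t>0$, and $\zeta>\zeta_0$ at $\delta=0$. The last inequality then persists for small $\delta>0$. We use the following values.

| $m$ | range of $\mu$ | $c$ | $\nu$ | $\xi$ at $\delta=0$ | $\zeta$ | upper bounds for $\zeta_0$ at the endpoints |
|---|---|---|---|---|---|---|
| 2 | $[1,2]$ | $1/2$ | $1/2$ | $\mu/4$ | $0.7$ | $0.422,\ 0.688$ |
| 3 | $[2,7/2]$ | $1$ | $\mu$ | $(\mu+1)/2$ | $0.3\mu+0.3$ | $0.896,\ 1.347$ |
| 4 | $[3,13/4]$ | $5/4$ | $1.2\mu$ | $(5\mu+6)/8$ | $0.35\mu+0.325$ | $1.374,\ 1.461$ |

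In each row, $\zeta_0$ is convex in $\mu$ and lies strictly below the affine function $\zeta$ at both endpoints. It therefore does so on the whole interval. The other two quantities are exactly as follows.

| $m$ | $s$ | $s-(m-1)t$ |
|---|---|---|
| 2 | $0.3\mu^2+2\mu-0.5$ | $0.3\mu^2+2.9\mu-3.15$ |
| 3 | $\mu(1.5+0.7\mu-0.3\mu^2)$ | $-0.3\mu^3+1.9\mu^2-0.1\mu-4.8$ |
| 4 | $\mu(1.55+0.675\mu-0.35\mu^2)$ | $-0.35\mu^3+2.775\mu^2-2.2\mu-8.775$ |

Clearly $s>0$ for $m=2$. For $m=3,4$, the function $s/\mu$ decreases on the interval, to the values $11/40$ and $3/64$. The polynomials in the last column increase on their intervals, starting from $0.05$, $0.2$ and $0.15$. $\square$

We can now prove the main theorem.

**Theorem 4.5.** *Suppose that (1.1) has a saddle point and that each $A_i$ has full column rank. Run Algorithm 1 with a random leader under condition (A) or (B). Then:*

1. *$\sup_k\mathbb E\|(x^k,\lambda^k)\|^2<\infty$.*
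2. *$(x^k,\lambda^k)$ converges almost surely to a (random) saddle point.*
3. *The averages $\bar x^K=\frac1K\sum_{k=2}^{K+1}x^k$ satisfy*
$$\mathbb E\big|\theta(\bar x^K)-\theta(x^*)\big|+\mathbb E\Big\|\sum_iA_i\bar x_i^K-b\Big\|=O(1/K).$$

**Proof.** By Lemmas 4.2–4.4, $(V_k)_{k\ge1}$ is a nonnegative supermartingale that dominates a positive multiple of $\|y^k\|^2+\|u^k\|^2$. This proves the first assertion. Summing (4.6) also gives
$$\mathbb E\sum_{k\ge1}\big(F_{k+1}+\|r^{k+1}\|^2+S_k\big)<\infty .\tag{4.7}$$

Thus, almost surely, $V_k$ converges, the iterates are bounded, and $F_k$, $r^k$, $S_k$ tend to zero. Then $L_k$, $R_k$ and $Z_k$ also tend to zero, so
$$\frac{1+\omega}{2\gamma}\|\lambda^k-\lambda^*\|^2+\frac\mu2\sum_i\|A_i(x_i^k-x_i^*)\|^2\tag{4.8}$$
converges almost surely.

We finish with the usual stochastic Fejér argument [4]. With probability one, (4.8) converges for all points of a countable dense set of saddle points. Since it is a squared distance in a fixed norm, it then converges for all saddle points. Fix such an outcome and a cluster point of the iterates. The cluster point satisfies the linking constraint because $r^k\to0$. By (4.2), $g_i^k-y^{k+1}\to0$. Passing to the limit in (4.3), using lower semicontinuity, shows that the cluster point is a saddle point. For this saddle point, (4.8) tends to zero along a subsequence, and hence along the whole sequence.

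For the last assertion, Step 4 gives
$$\sum_iA_i\bar x_i^K-b=\frac{\lambda^1-\lambda^{K+1}}{\gamma K},$$
whose expected norm is $O(1/K)$. Convexity and (4.7) give $\mathbb EF(\bar x^K)=O(1/K)$. The identity $\theta(x)-\theta(x^*)=F+\langle\lambda^*,r\rangle$ completes the proof. $\square$

**Corollary 4.6.** *Under the assumptions on (1.1) in Theorem 4.5, its three conclusions hold for two-block ADM with any fixed penalty and unit multiplier step, when independent fair coins determine the order of the blocks.*

**Proof.** This is the case $m=2$, $\mu=1$ of condition (B). $\square$

## 5 Divergent examples

### 5.1 The failure of periodic leaders

The mechanism in this subsection is classical parametric resonance. The iterates contain a slow oscillation whose frequency depends on the pattern of leaders.

**Theorem 5.1.** *Let $m\ge2$, $\mu>0$, $0<\gamma<2$ and $(m,\mu)\ne(2,2)$. There are a problem (1.1) with zero objective and two linear equations, and a periodic sequence of leaders, for which $\lambda^k$ is unbounded from almost every starting point.*

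**Proof.** Take $\mathcal X_i=\mathbb R$, $b=0$ and $A_i=(1,\varepsilon a_i)^T$, where $a_1=1$, $a_2=-1$ and $a_i=0$ for $i\ge3$. Let $P_i$ be the orthogonal projector onto the range of $A_i$. One iteration reads
$$p=(I-P_j)(\lambda-r),\qquad r^+=\lambda-p+\frac1\mu\sum_iP_ip,\qquad\lambda^+=\lambda-\gamma r^+ .$$
Write $\lambda=(\varepsilon\ell,s)^T$ and $r=(\varepsilon q,\varepsilon v)^T$. Then
$$p=\frac{s-\varepsilon v-\varepsilon^2a_j(\ell-q)}{1+\varepsilon^2a_j^2}\,(-\varepsilon a_j,1)^T .$$
With $\vartheta=1-m/\mu$, expansion in $\varepsilon$ gives
$$\begin{aligned}q^+&=\ell+\vartheta a_js+O(\varepsilon),&\quad v^+&=v+\varepsilon\big[a_j(\ell-q)+(a_j^2+2/\mu)s\big]+O(\varepsilon^2),\\ \ell^+&=\ell-\gamma q^+,& s^+&=s-\varepsilon\gamma v+O(\varepsilon^2).\end{aligned}\tag{5.1}$$
The remainders are linear in $(\ell,q,s,v)$.

Consider a pattern of leaders of period one or two. At $\varepsilon=0$, the pair $(s,v)$ is constant. Since $|1-\gamma|<1$, the pair $(\ell,q)$ converges geometrically to a periodic regime proportional to $s$. Let $Ks$ be the average of the bracket in (5.1) over this regime.

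* For the fixed leader $j$, the regime is $q=0$, $\ell=-\vartheta a_js$. Hence $K=(ma_j^2+2)/\mu$.
* For alternating leaders $1,2$, the regime just before $j$ leads is $\ell=\frac{\gamma\vartheta}{2-\gamma}a_js$, $q=-\frac{2\vartheta}{2-\gamma}a_js$. Hence $K=\frac{m+2}\mu+\frac{4\vartheta}{2-\gamma}$.

Let $z=(s,v)^T$, and let $h$ be the deviation of $(\ell,q)$ from the periodic regime. Two iterations act as
$$h\mapsto Bh+O\big(\varepsilon\|h\|+\varepsilon\|z\|\big),\qquad z\mapsto(I+2\varepsilon G_K)z+O\big(\varepsilon\|h\|+\varepsilon^2\|z\|\big),$$
where $G_K=\begin{pmatrix}0&-\gamma\\K&0\end{pmatrix}$ and $B$ is a strict contraction in a suitable norm.

Fix $T>0$ and apply this map $\lfloor T/(2\varepsilon)\rfloor$ times. The state stays bounded, because $\|h\|+\|z\|$ grows by a factor of at most $1+O(\varepsilon)$ each time. Consequently, $\|h\|$ is bounded by a geometrically decaying term plus $O(\varepsilon)$. As $\varepsilon\to0$, the whole stretch therefore converges to the map $(h,z)\mapsto(0,e^{TG_K}z)$.

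Now concatenate two such stretches, with data $(K,T)$ and $(K',T')$. The nonzero eigenvalues of the limiting matrix are those of
$$\Pi=e^{T'G_{K'}}e^{TG_K}.$$
Use the fixed leader $1$ in the first stretch, so that $K>0$. In the second, use the fixed leader $3$ if $m\ge3$, and alternating leaders if $m=2$. Our hypothesis gives $K'\ne K$. Choose $T=\pi/(2\sqrt{\gamma K})$, so that $e^{TG_K}=G_K/\sqrt{\gamma K}$.

* If $K'>0$, choose $T'$ in the same way. Then $\operatorname{tr}\Pi=-(K+K')/\sqrt{KK'}<-2$.
* If $K'=0$, then $\operatorname{tr}\Pi=-T'\sqrt{\gamma K}<-2$ for large $T'$.
* If $K'<0$, omit the first stretch. Then $\operatorname{tr}\Pi=2\cosh(T'\sqrt{-\gamma K'})>2$.

In each case $\Pi$ has an eigenvalue outside the unit disc. By continuity, so does the matrix of one full period for small $\varepsilon>0$. Hence $(\lambda^k,r^k)$ is unbounded unless $(\lambda^0,r^0)$ lies in a proper subspace. Since $A_1,A_2$ span $\mathbb R^2$ and $\gamma r^{k+1}=\lambda^k-\lambda^{k+1}$, the assertion follows. $\square$

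### 5.2 The sharpness of the multiplier step

For $\varepsilon\ge0$, consider the problem with $m$ scalar blocks
$$\min\Big\{\frac\varepsilon2\sum_{i=1}^mx_i^2\ \Big|\ x=0\Big\},\tag{5.2}$$
where $A_i$ is the $i$th coordinate vector of $\mathbb R^m$ and $\mathcal X_i=\mathbb R$. Start from $x^0=0$ and $\lambda^0=(1,\dots,1)^T$. The first coordinates, which we denote simply by $x$ and $\lambda$, obey
$$x^+=\begin{cases}\dfrac\lambda{1+\varepsilon},&j=1,\\[2mm]\dfrac{(\mu-1)x+\lambda}{\mu+\varepsilon},&j\ne1,\end{cases}\qquad\lambda^+=\lambda-\gamma x^+ .\tag{5.3}$$

**Theorem 5.2.** *Let $\mu\ge m-1$ and $\gamma>0$, and let the leader be random. Suppose that $1/\gamma\le N-\frac12$, or that $\gamma=1$ and $m\ge8$. Then $\mathbb E\|(x^k,\lambda^k)\|^2\to\infty$ on (5.2) with $\varepsilon=0$.*

**Proof.** We have $x^+=x+M(\lambda-x)$, where $M=1$ with probability $1/m$ and $M=1/\mu$ otherwise. Put
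$$h=\mathbb EM,\qquad h_2=\mathbb EM^2,\qquad N'=\frac{h_2}{h(2h-h_2)} .$$
Since $\frac1m<h_2\le h<\frac1m+\frac1\mu$, we have $N'>N$.

Also $h\le2/m$, so $N'>m/6$, which is at least $\frac32$ for $m\ge9$. For $m=8$ and $a=1/\mu\le\frac17$, the inequality $N'>\frac32$ is equivalent to
$$13-63a-161a^2+147a^3>0,$$
and this holds because $13-9-\frac{23}7>0$. Under either hypothesis, therefore,
$$\delta:=\gamma\big(N'-\tfrac12\big)-1>0 .$$

The moments $\Lambda=\mathbb E\lambda^2$, $C=\mathbb E\lambda x$ and $X=\mathbb Ex^2$ satisfy
$$\begin{aligned}X^+-X&=h_2\Lambda+2(h-h_2)C-(2h-h_2)X,\\C^+-C&=h(\Lambda-C)-\gamma X^+,\\\Lambda^+-\Lambda&=-2\gamma C^+-\gamma^2X^+ .\end{aligned}$$
It follows that
$$W=\frac\Lambda{2\gamma}+(1-N')C+\Big(\frac1{2h-h_2}-1\Big)X$$
satisfies $W^+-W=\delta X^+$. Thus $W_k$ is nondecreasing, and $W_0>0$.

If $W_k$ were bounded, then $X_k\to0$. Since $X^+\ge\Lambda/m$ and $C^2\le\Lambda X$, this would force $W_k\to0$, a contradiction. Hence $W_k\to\infty$, and so $\Lambda_k+X_k\to\infty$. $\square$

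Unbounded second moments do not by themselves exclude almost sure convergence. The next theorem shows that, for $\mu$ comparable to $m$, almost sure convergence is also lost at steps of order $1/m$.

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. If $m-1\le\mu\le2m$, $C/m\le\gamma\le1$ and the leader is random, then for some $\varepsilon\in(0,1)$ the sequence $\lambda^k$ generated on (5.2) is almost surely unbounded.*

**Proof.** When block $1$ leads, (5.3) discards the old value of $x$. Between two consecutive such iterations, $\lambda$ is therefore multiplied by a factor $\Phi_n(\varepsilon)$, where $n$ is the waiting time. These times are independent, with law $P(n)=\frac1m(1-\frac1m)^{n-1}$. By (5.3),
$$\Phi_0=1,\qquad\Phi_1=1-\frac\gamma{1+\varepsilon},\qquad(\mu+\varepsilon)(\Phi_{n+1}-\Phi_n)=(\mu-1)(\Phi_n-\Phi_{n-1})-\gamma\Phi_n .\tag{5.4}$$

Put $\delta=(\gamma\mu)^{-1/2}$, which is small when $C$ is large. The solution of (5.4) is
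$$\Phi_n=\rho^n\,\frac{\sin(\psi-n\varphi)}{\sin\psi},$$
where $\rho^2=\frac{\mu-1}{\mu+\varepsilon}$ and the acute angles $\varphi,\psi$ are given by
$$\sin^2\varphi=\frac1{\mu-1}\Big(\gamma-\frac{(1+\varepsilon+\gamma)^2}{4(\mu+\varepsilon)}\Big),\qquad\tan\psi=\frac{\rho\sin\varphi}{\frac\gamma{1+\varepsilon}-\frac{1+\varepsilon+\gamma}{2(\mu+\varepsilon)}} .$$
Since $1/\mu=\gamma\delta^2$, these formulas give, uniformly for $\varepsilon\in[0,1]$,
$$\varphi=\gamma\delta\,(1+O(\delta^2)),\qquad0\le-\varphi'=O(\delta/m),$$
$$\psi=(1+\varepsilon)\delta\,(1+O(\delta^2)),\qquad\psi'=\delta\,(1+O(\delta^2)).$$
Primes denote derivatives in $\varepsilon$, and all implied constants are absolute.

Let $t_n=n\varphi-\psi$ and $g(t)=-\log|\sin t|\ge0$. As $m\log\rho=O(1)$,
$$\sum_nP(n)\log|\Phi_n|\ge\log\frac1\delta-O(1)-\sum_nP(n)g(t_n).\tag{5.5}$$
We claim that the integral of the last sum over $\varepsilon\in[0,1]$ is $O(1)$.

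Fix an integer $q\ge1$ and consider the indices $(q-1)m<n\le qm$. For them, $P(n)\le e^{1-q}/m$ and $t_n'\le-\delta/2$. Moreover, $t_n$ takes values in an interval of length $O(q\delta)$ centred at $n\varphi(0)$. Each real number belongs to $O(q/\gamma)$ of these intervals. Their union lies in an interval of length $O(q\gamma\delta m)$, and $\gamma\delta m\ge\sqrt{\gamma m/2}\ge1$. Since $g$ is periodic and locally integrable, a change of variables gives
$$\sum_{(q-1)m<n\le qm}P(n)\int_0^1g(t_n)\,d\varepsilon\le\frac{e^{1-q}}m\cdot\frac2\delta\cdot O\Big(\frac q\gamma\Big)\cdot O(q\gamma\delta m)=O(q^2e^{-q}).$$
Summing over $q$ proves the claim.

For large $C$, the left-hand side of (5.5) is therefore positive for a set of $\varepsilon$ of positive measure. The value of $\lambda$ after any fixed number of initial follower steps is a rational function of $\varepsilon$ that tends to $1$ as $\varepsilon\to\infty$. Choose $\varepsilon$ in the above set and outside the countably many zeros of these functions. Then $\lambda\ne0$ when block $1$ first leads. By the strong law of large numbers, $|\lambda|\to\infty$ almost surely along the iterations at which block $1$ leads. $\square$

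**Remark 5.4.** For $\varepsilon=0$ and $\gamma=1$, (5.4) gives $\Phi_3=-2(1-1/\mu)^2$, which equals $-50/49$ at $\mu=\frac72$. So for $m=3$, $\mu=\frac72$ and $\gamma=1$, the cyclic order $1,2,3,1,2,3,\dots$ diverges on (5.2). With the same parameters, a fixed leader converges by [7], and a random leader converges almost surely by Theorem 4.5.

## 6 Conclusions

The leader in the method of He, Tao and Yuan cannot in general be changed at will, but it can be drawn at random if the multiplier step is suitably restricted. For $\mu\ge m-1$, the critical reciprocal step for convergence with bounded second moments lies between $N-\frac12$ and $N+2$. With at most four blocks and $\mu$ as in condition (B), the original unit step can be kept.

Three questions remain open. We have not decided whether the unit step is admissible for $5\le m\le7$. For almost sure convergence alone, we have determined the order of the critical step when $m-1\le\mu\le2m$, but not its constant. Finally, we do not know whether arbitrary changes of the leader are safe when $m=\mu=2$.
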